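# Minimax Rates for Marginal Spillover Effects in Spatial Autoregressive Models with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of spatial autoregressive (SAR) models usually requires interactions weak enough to give a unique, weakly dependent equilibrium. We remove this requirement for the model $Y_i=m((WY)_i)+U_i$, observed once on a network of $n$ sites, where $m$ is unknown and has smoothness $\alpha>1$. There may be exponentially many equilibria. We assume that the covariates and shocks $(X_i,U_i)$ are i.i.d. with an unknown regular law, and that a given function of $X_i$ has a smooth regression on $U_i$ with almost surely nonzero slope. We also assume that outcomes have bounded mean size, and that $W$ has bounded row and column sums and a non-negligible entry in each row. Let $\kappa\le n$ be a known bound on $I(X;Y\mid U)$, the information about the covariates that the choice of equilibrium uses beyond the shocks. A reverse regression estimates the marginal spillover effect $m'$, at all but an arbitrarily small fraction of sites, at the rate

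$$n^{-\frac{\alpha-1}{2\alpha+1}}+(\kappa/n)^{\frac{\alpha-1}{2\alpha}}.$$

This rate is minimax on every contiguity network of bounded degree, provided the constant defining the model class is large enough. On these classes, consistent estimation is possible exactly when $\kappa=o(n)$. When $\kappa=0$, the covariates are independent across sites given all outcomes. This yields exact sample splitting, finite-sample confidence intervals and a test for transferable sources.

## 1 Introduction

Vote shares in neighboring counties move together, and the SAR model attributes part of this pattern to spillovers. Zeng, Zhong and Xu (2024) apply the model to U.S. presidential elections. Since a swing state has few counties, they transfer information from other states. They point to two obstacles: concentration inequalities for spatial data are scarce, and a spatial sample cannot be split into independent folds. Their analysis requires a linear response and a uniformly bounded multiplier $(I-\lambda W)^{-1}$.

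Both obstacles become more serious when spillovers are strong. If voters respond steeply to their neighbors, the same fundamentals can support a landslide for either party, or many different patchworks (cf. Brock and Durlauf, 2001). The model then determines neither a reduced form nor a likelihood, and the law of large numbers may fail. We ask whether the spillover effect can still be learned from a single map.

Existing theory largely excludes this situation. The linear theory assumes a bounded multiplier (Kelejian and Prucha, 1998; Lee, 2004). The nonlinear theory derives weak dependence from a contraction condition (Jenish and Prucha, 2012; Xu and Lee, 2015). Closest to our model are Jenish (2016) and Hoshino (2022), who estimate nonparametric endogenous effects by instrumental variables under weak dependence. That approach leads to an inverse problem, whose rates can be logarithmic even for independent data (Chen and Christensen, 2018). Lunde (2027) justifies sample splitting for a vanishing fraction of a network, in contractive or finitely iterated systems.

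Other literatures do allow strong interactions. Work on multiple equilibria often uses many independent small games (Tamer, 2003; Bajari, Hong and Ryan, 2010) or exchangeable players (Menzel, 2016). Chatterjee (2007) estimates an interaction parameter from one strongly dependent sample, but there the joint law is a specified Gibbs measure.

This paper makes three contributions. First, we give a method that does not need weak dependence. Suppose that covariates and shocks are i.i.d. and that the equilibrium is selected on the basis of the shocks. Then, given all outcomes, the covariates are exactly independent. Regressing a covariate on the outcome and its spatial lag is therefore a fixed-design problem with independent errors, and the ratio of its two slopes gives the spillover effect.

Second, we determine the minimax rate in terms of the sample size and the selection information $\kappa$. The upper bound holds under the regularity and network conditions of Section 4.1, at all but a small fraction of sites (Theorem 3). The lower bound holds on every bounded-degree contiguity network, for a sufficiently large class constant (Theorem 4). For $\kappa=0$ the rate is that of estimating a derivative in ordinary univariate regression (Stone, 1980). To our knowledge, this is the first convergence rate for a nonparametric spillover effect on one network that allows multiple equilibria and strongly dependent outcomes.

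Third, we give two applications to the setting of Zeng, Zhong and Xu. We allow additional covariates that are high dimensional and spatially dependent (Theorem 5). For $\kappa=0$ and a known class constant, we also give a finite-sample test of whether a source's spillover effect is close to the target's (Corollary 1). They list tests for informative sources as an open direction.

Several ingredients have precedents. Reverse regression is the idea behind Li (1991). Matzkin (2015) and Berry and Haile (2018) exploit an index of covariates and errors in simultaneous systems of fixed size, and Hyvärinen, Sasaki and Turner (2019) use auxiliary variables similarly. Selection based on payoffs appears in Bajari, Hong and Ryan (2010). Russo and Zou (2016) control selection bias by mutual information. Our intervals follow Anderson and Rubin (1949), with a bias allowance as in Armstrong and Kolesár (2018).

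The main new technical steps are two. Theorem 2 shows that all equilibria of bounded average size simultaneously give a nondegenerate regression design, which replaces the law of large numbers. The lower bound constructs selection rules that hide a change in $m$ completely, by encoding one step of Barker's (1965) Markov chain in the choice of equilibrium.

Section 2 describes the model and Section 3 the procedures. Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the Supplementary Materials.

**Notations.** Write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The smallest eigenvalue of a symmetric matrix is $\lambda_{\min}$. Functions of one variable act on vectors coordinatewise. Fix $\alpha>1$ and $L\ge1$, and let $\nu=\lceil\alpha\rceil-1$. The class $\mathcal H(\alpha,L)$ consists of the functions on $\mathbb R$ whose derivatives of orders $1,\dots,\nu$ are bounded by $L$ and whose $\nu$-th derivative is Hölder with exponent $\alpha-\nu$ and constant $L$. Constants $c,C$ may change from line to line.

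## 2 Problem and Model Settings

### 2.1 Problem

Let $W$ be nonnegative with row sums one, and suppose that
$$Y_i=3\tanh((WY)_i)+U_i,\qquad |U_i|\le1.$$
The right side maps each of $[1,4]^n$ and $[-4,-1]^n$ into itself, so both contain a solution by Brouwer's theorem. If a coin decides which one is observed, all outcomes have the same random sign, however far apart their sites are. We want to estimate the slope of the response in such systems without modeling the choice among solutions.

### 2.2 Model Settings

We observe an $n\times n$ non-stochastic weight matrix $W$, outcomes $Y\in\mathbb R^n$ and covariates $X=(X_1,\dots,X_n)$, with
$$Y_i=m(D_i)+U_i,\qquad D=WY. \tag{1}$$
We call $D_i$ the *exposure* and $U_i$ the *shock*. The shock includes the effect of the covariates, for example $U_i=X_i^\top\beta+V_i$. We assume no particular form for this relation, and the dimension of $X_i$ is unrestricted.

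An *equilibrium* is any $y$ with $y=m(Wy)+U$, and $Y$ is one of them. The parameter of interest is the *marginal spillover effect*
$$\lambda(d)=m'(d).$$
The linear SAR model is the case of constant $\lambda$. Differences in the level of $m$ need not be identified (Remark S1).

The *selection rule* is the conditional law of $Y$ given $(X,U)$. It is unknown, and we restrict it only through a bound $\kappa$ on the conditional mutual information $I(X;Y\mid U)$.

- We may take $\kappa=0$ when $Y$ is a function of $U$ and of randomness independent of $(X,U)$. Examples are a unique equilibrium, a least or greatest equilibrium, and the limit of best-response dynamics from a fixed starting point.
- We may take $\kappa=\log N$ when $Y$ is chosen in an arbitrary way from a list of at most $N$ equilibria determined by $U$.

For transfer learning there are $K+1$ datasets of the form (1), and $k=0$ is the target. Each has its own network, response function $m_k$, shock distribution and selection rule. For an exposure level $d$ and a tolerance $\tau\ge0$, the informative set is
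$$\mathcal A=\{k\in[K]:|\lambda_k(d)-\lambda_0(d)|\le\tau\},\qquad\lambda_k=m_k'.$$

## 3 Statistical Methodology

### 3.1 Estimation by reverse regression

**Proposition 1.** *Suppose that the pairs $(X_i,U_i)$ are i.i.d. and $I(X;Y\mid U)=0$. Given $Y$, the covariates $X_1,\dots,X_n$ are independent, and $X_i$ has the law of $X_1$ given $U_1=u$, evaluated at $u=Y_i-m(D_i)$.*

Thus any split of the sites gives exactly independent folds of covariates, conditionally on the whole outcome vector. This applies in particular to the linear model of Zeng, Zhong and Xu, whose equilibrium is unique.

Fix a real-valued score $Z_i=\varphi(X_i)$, such as one covariate, and let $g(u)=\mathbb E[Z_1\mid U_1=u]$. By Proposition 1,
$$\mathbb E[Z_i\mid Y]=\mu(Y_i,D_i),\qquad \mu(y,d)=g(y-m(d)).$$
The unknown function $g$ drops out of the identity
$$\partial_d\mu(y,d)=-\lambda(d)\,\partial_y\mu(y,d). \tag{2}$$
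We estimate both derivatives locally and then pool over $y$.

**The local stage.** Choose $h\in(0,1]$. Divide the plane into *boxes* $b=[y_b,y_b+h)\times[d_b,d_b+h)$ with corners in $h\mathbb Z^2$. Write $i\in b$ if $(Y_i,D_i)\in b$, and let $n_b$ count these sites. Let $\psi$ be the vector of monomials in two variables of total degree at most $\nu$. For $i\in b$ put
$$\psi_i=\psi\Big(\frac{Y_i-y_b}h,\frac{D_i-d_b}h\Big),\qquad G_b=\sum_{i\in b}\psi_i\psi_i^\top .$$
For $t\in[n]$, a box is *$t$-regular* if
$$\lambda_{\min}(G_b)\ge (n_b\vee nh^2)/t.$$
On such a box compute $\hat\theta_b=G_b^{-1}\sum_{i\in b}\psi_iZ_i$.

**The pooling stage.** A *strip* $\sigma$ consists of all boxes with the same $d_b$. Since $g'$ may change sign, we pool over a range of $y$ chosen from the data. Let $\mathcal J_t$ consist of the $2t^2$ intervals $[l/t,(l+1)/t)$, $l\in\mathbb Z$, that tile $[-t,t)$. For $J\in\mathcal J_t$, let $\mathcal B(\sigma,t,J)$ be the set of $t$-regular boxes of $\sigma$ with $y_b\in J$.

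For an exposure level $d$ in the strip $\sigma$, put $\xi=d/h-\lfloor d/h\rfloor$ and
$$A_{t,J}(d)=\sum_{b\in\mathcal B(\sigma,t,J)}\hat\theta_b^\top\partial_1\psi(0,\xi),\qquad B_{t,J}(d)=\sum_{b\in\mathcal B(\sigma,t,J)}\hat\theta_b^\top\partial_2\psi(0,\xi).$$

> **Algorithm 1 (reverse regression).** Input: $(Y,Z,W)$, the constants $\alpha,L$, a bandwidth $h$, an exposure level $d$ and $\gamma\in(0,1)$.
>
> 1. Maximize $|A_{t,J}(d)|/t$ over $t\in[n]$ and $J\in\mathcal J_t$. Call the maximum $S(d)$.
> 2. Let $\hat\lambda(d)$ be $-B_{t,J}(d)/A_{t,J}(d)$ at a maximizer, truncated to $[-L,L]$.
> 3. With $C_0$ from Theorem 1, report the half-width
> $$w(d)=\frac{C_0}{S(d)}\Big\{h^{\alpha-1}+\sqrt{\frac{\log(2/\gamma)}{nh^3}}\Big\}.$$
>
> If $S(d)=0$, set $\hat\lambda(d)=0$ and $w(d)=\infty$.

The algorithm runs in polynomial time. It does not compute equilibria or use the law of the shocks.

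### 3.2 A source detection algorithm

> **Algorithm 2 (detection and transfer).**
>
> 1. Each dataset runs Algorithm 1 with $\gamma/(K+1)$ in place of $\gamma$, and reports $\hat\lambda_k=\hat\lambda_k(d)$ and $w_k=w_k(d)$.
> 2. Set $\hat{\mathcal A}=\{k\in[K]:|\hat\lambda_k-\hat\lambda_0|\le\tau+w_k+w_0\}$.
> 3. If $\hat{\mathcal A}$ is empty, set $\hat\lambda_{\rm tr}=\hat\lambda_0$. Otherwise take the $k\in\hat{\mathcal A}$ with the smallest $w_k$, and let $\hat\lambda_{\rm tr}$ be the point of $[\hat\lambda_0-w_0,\hat\lambda_0+w_0]$ nearest to $\hat\lambda_k$.

Each source shares only two numbers for each exposure level.

## 4 Theoretical results

### 4.1 Coverage and convergence rate

**Assumption 1 (Sampling and smoothness).** The pairs $(X_i,U_i)$ are i.i.d. Both $m$ and a version of $g$ belong to $\mathcal H(\alpha,L)$. The residual $\eta_i=Z_i-g(U_i)$ satisfies $\mathbb E[e^{x\eta_i}\mid U_i]\le e^{L^2x^2/2}$ for all real $x$.

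**Assumption 2 (Selection).** $I(X;Y\mid U)\le\kappa$, where $0\le\kappa\le n$.

**Assumption 3 (Network structure).** The matrix $W$ has zero diagonal, and its absolute row and column sums are at most $L$. Each row has an entry of modulus at least $1/L$.

**Assumption 4 (Regularity and relevance).** The shock $U_1$ has a density bounded by $L$, and $g'(U_1)\ne0$ almost surely. Moreover, $\mathbb E\|Y\|_1\le Ln$.

**Remark 1.** The constant $L$ is arbitrary, so no contraction is imposed. Assumption 3 covers row-normalized contiguity matrices of bounded degree without isolated sites. The bound on $\mathbb E\|Y\|_1$ holds, for a suitable $L$, whenever $m$ is bounded and $\mathbb E|U_1|<\infty$. The i.i.d. assumption is substantive, since it excludes spatially correlated errors.

**Remark 2.** The conditions on $(Z_1,U_1)$ hold if this pair is Gaussian with nonzero correlation. They also hold if $U_1=F(X_1)+V_1$ with an independent logistic or Student error, $Z_1$ is bounded, and $\mathbb E[Z_1\mid F(X_1)]$ is not constant. Here $F$ and the law of $X_1$ are otherwise arbitrary, and $Z_1$ may be binary.

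Indeed, $g(u)=\mathbb E[Z_1p_V(u-F(X_1))]/\mathbb E[p_V(u-F(X_1))]$. The bounds $|p_V^{(j)}|\le C_jp_V$ make every derivative of $g$ bounded. The function $g$ is analytic, and it is not constant because the characteristic function of $V_1$ has no zeros. Hence the zeros of $g'$ are isolated.

**Theorem 1 (Finite-sample coverage).** *There is $C_0=C_0(\alpha,L)$ such that, under Assumptions 1 and 2 with $\kappa=0$, for every $W$, $n$, $h$ and $\gamma$,*
$$\mathbb P\big(|\hat\lambda(d)-\lambda(d)|\le w(d)\mid Y\big)\ge1-\gamma .$$
*The exposure level $d$ may depend on $Y$.*

The intervals can be short only if the points $(Y_i,D_i)$ spread over the plane. The next result shows that no choice of equilibrium can prevent this.

**Theorem 2 (Spread of all equilibria).** *Let Assumption 3 hold, let $m$ be continuously differentiable with $|m'|\le L$, and let $U$ have a joint density bounded by $L^n$. For all $M,\varepsilon>0$ there is $a=a(L,M,\varepsilon)>0$ with the following property.*

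*Fix any family of at most $8^n$ tuples $(E_1,\dots,E_n)$ of planar Borel sets, each set having area at most $a$. With probability at least $1-e^{-n}$, every equilibrium $y$ with $\|y\|_1\le Mn$ and every tuple in the family satisfy*
$$\#\{i:(y_i,(Wy)_i)\in E_i\}\le\varepsilon n .$$

Define
$$r_n(\kappa)=n^{-\frac{\alpha-1}{2\alpha+1}}+(\kappa/n)^{\frac{\alpha-1}{2\alpha}}.$$

**Theorem 3 (Convergence rate).** *Let Assumptions 1–4 hold, and take $h=n^{-1/(2\alpha+1)}\vee(\kappa/n)^{1/(2\alpha)}$. For every $\varepsilon\in(0,1)$ there is $C$, depending only on $\varepsilon,\alpha,L$ and the law of $(Z_1,U_1)$, such that*
$$\mathbb P\Big(\#\{i:|\hat\lambda(D_i)-\lambda(D_i)|>C\,r_n(\kappa)\}\le\varepsilon n\Big)\ge1-\varepsilon .$$
*If $\kappa=0$ and $n\ge C$, the same statement holds with $w(D_i)/\sqrt{\log(2/\gamma)}$ in place of the error.*

The bound is uniform over networks, response functions and selection rules. Selection does not affect the rate as long as $\kappa\le n^{1/(2\alpha+1)}$. In particular, a completely arbitrary choice among $\exp(n^{1/(2\alpha+1)})$ equilibria costs nothing in rate. An arbitrary choice among $e^{o(n)}$ equilibria still permits consistency.

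### 4.2 Minimax lower bound

**Theorem 4 (Optimality on every contiguity network).** *Let $W$ be the row-normalized adjacency matrix of any simple undirected graph with degrees between $1$ and $\Delta$. Let all $X_i,V_i$ be independent with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and put $U_i=X_i+V_i$ and $Z_i=X_i$. There are $L_0,c>0$, depending only on $\alpha$ and $\Delta$, such that the following hold for $L\ge L_0$.*

*(i) For every $\kappa\in[0,n]$ and every estimator $\tilde\lambda$, there are a function $m$ and a selection rule satisfying Assumptions 1–4 for which*
$$\mathbb P\Big(\#\{i:|\tilde\lambda(D_i)-\lambda(D_i)|\ge c\,r_n(\kappa)\}\ge cn\Big)\ge c .$$

*(ii) If $\tilde\lambda$ does not use the covariates, the same conclusion holds with $\kappa=0$ and with $r_n(\kappa)$ replaced by $1$.*

The estimator in Theorem 4 may know the law of $(X_1,U_1)$. Part (i) shows that both terms of $r_n(\kappa)$ are necessary, and that unrestricted selection rules out consistency. Part (ii) shows that the outcomes alone cannot reveal the spillover effect. These are worst-case statements over $m$ and the selection rule, and particular models may allow faster rates.

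### 4.3 Convergence rate with high dimensional, spatially dependent covariates

Only the covariates that enter the shock need to be i.i.d. Consider
$$Y_i=m(D_i)+f_i+U_i, \tag{3}$$
where the unknown non-stochastic vector $f$ lies in a known set $\mathcal F\subset[-L,L]^n$. It can represent further covariates, state effects or a spatial trend.

Fix $R\ge1$ and let $T=\{i:|Y_i|\vee|D_i|\le R\}$. Let $\mathcal F_\delta\subset\mathcal F$ be a $\delta$-net for the norm $n^{-1/2}\|\cdot\|_2$. Let $\mathcal H_\delta$ be a minimal $\delta$-net within $\{v\in\mathcal H(\alpha,L):|v(0)|\le L\}$ for the supremum norm on $|x|\le R+L(R+2)$. Let $(\hat g,\hat m,\hat f)$ minimize
$$\sum_{i\in T}\big\{Z_i-\tilde g(Y_i-\tilde m(D_i)-\tilde f_i)\big\}^2$$
over $\mathcal H_\delta\times\mathcal H_\delta\times\mathcal F_\delta$. We make no claim of computational efficiency for this estimator.

**Theorem 5.** *In model (3), let Assumptions 1–4 hold and $|m(0)|\vee|g(0)|\le L$. Suppose that*
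$$n^{-\alpha/(2\alpha+1)}\le\delta\le1,\qquad \kappa+\log|\mathcal F_\delta|\le n\delta^2.$$
*For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, all but $\varepsilon n$ of the sites in $T$ satisfy*
$$|\hat m'(D_i)-\lambda(D_i)|\le C\delta^{1-1/\alpha}.$$
*Here $C$ depends only on $\varepsilon,R,\alpha,L$ and the law of $(Z_1,U_1)$.*

For example, let $\mathcal F$ consist of the vectors in $[-L,L]^n$ that are combinations of at most $s$ out of $q$ fixed covariates. A volume argument gives a net with $|\mathcal F_\delta|\le q^s(1+2L/\delta)^s$. The rate is then $r_n(\kappa+s\log(qn))$, with no eigenvalue or dependence condition on these covariates.

### 4.4 Detection guarantee

**Corollary 1.** *Let each dataset satisfy Assumptions 1 and 2 with $\kappa=0$. With probability at least $1-\gamma$, Algorithm 2 has all of the following properties.*

*(i) Whatever the sources are, $|\hat\lambda_{\rm tr}-\lambda_0(d)|\le2w_0$.*

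*(ii) We have $\mathcal A\subset\hat{\mathcal A}$, and every $k\in\hat{\mathcal A}$ satisfies $|\lambda_k(d)-\lambda_0(d)|\le\tau+2w_k+2w_0$.*

*(iii) If every source outside $\mathcal A$ violates the last inequality, then $\hat{\mathcal A}=\mathcal A$ and $|\hat\lambda_{\rm tr}-\lambda_0(d)|\le\tau+\min_{k\in\mathcal A}w_k$.*

Step 2 of the algorithm is therefore a simultaneous level-$\gamma$ test of the hypotheses $k\in\mathcal A$. Under Assumptions 3 and 4, Theorem 3 bounds $w_k$ at most of the exposure levels that occur in dataset $k$. A source in a different equilibrium may have no data near $d$. This is visible to the analyst, because $w_k$ is observed.

## 5 Conclusion

With i.i.d. covariates and shocks, and under the regularity conditions above, marginal spillover effects can be estimated from one network without uniqueness of equilibrium or weak dependence. The worst-case cost of multiple equilibria is determined by the information that the selection rule takes from the covariates. Our rate results concern all but a small fraction of sites, exclude networks whose weights are all small, and use a bandwidth that depends on $\alpha$ and $\kappa$. Correlated errors, several weight matrices and numerical performance remain to be studied.

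## Supplementary Materials

### S1 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** The vector $U=Y-m(WY)$ is a function of $Y$. Hence the law of $X$ given $Y$ is its law given $(Y,U)$. By conditional independence, this is its law given $U$. That law is the stated product because the pairs are i.i.d. ∎

For a strip $\sigma$ and an exposure level $d$ in it, define
$$H_\sigma=\max_{t,J}\frac{\sqrt{nh^3}}t\Big\|\sum_{b\in\mathcal B(\sigma,t,J)}G_b^{-1}\sum_{i\in b}\psi_i\eta_i\Big\|_\infty,\qquad \rho_\sigma=h^{\alpha-1}+\frac{H_\sigma}{\sqrt{nh^3}},$$
$$\Gamma_{t,J}(d)=h\sum_{b\in\mathcal B(\sigma,t,J)}g'(y_b-m(d)).$$

**Lemma S1.** *Under Assumption 1, the following hold with $C=C(\alpha,L)$.*

*(a) For all $t,J$, we have $|A_{t,J}(d)-\Gamma_{t,J}(d)|+|B_{t,J}(d)+\lambda(d)\Gamma_{t,J}(d)|\le Ct\rho_\sigma$.*

*(b) $|\hat\lambda(d)-\lambda(d)|\le C\rho_\sigma/S(d)$.*

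*(c) If $I(X;Y\mid U)=0$, the $H_\sigma$ are independent given $Y$, and $\mathbb P(H_\sigma>x\mid Y)\le Ce^{-x^2/(4L^2)}$ for $x\ge0$.*

**Proof.** By definition, $Z_i=\mu(Y_i,D_i)+\eta_i$. By the chain rule, the partial derivatives of $\mu$ of order $\nu$ are Hölder with exponent $\alpha-\nu$ and constant $C(\alpha,L)$.

Fix $b\in\mathcal B(\sigma,t,J)$. Let $\vartheta_b$ be the coefficient vector, in the rescaled basis of $b$, of the degree-$\nu$ Taylor polynomial of $\mu$ at $(y_b,d)$. Its remainder on $b$ is at most $Ch^\alpha$. Regularity gives
$$\Big\|G_b^{-1}\sum_{i\in b}\psi_i\,\mu(Y_i,D_i)-\vartheta_b\Big\|_2\le\frac{Ch^\alpha\sqrt{n_b}}{\sqrt{\lambda_{\min}(G_b)}}\le C\sqrt t\,h^\alpha .$$
By (2),
$$\vartheta_b^\top\partial_1\psi(0,\xi)=hg'(y_b-m(d)),\qquad \vartheta_b^\top\partial_2\psi(0,\xi)=-\lambda(d)\,hg'(y_b-m(d)).$$
There are at most $2/h$ boxes in $\mathcal B(\sigma,t,J)$. Summing over them proves (a).

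From (a) and $|\lambda(d)|\le L$ we get $|B_{t,J}+\lambda A_{t,J}|\le Ct\rho_\sigma$. At the maximizer, divide by $|A_{t,J}|=tS(d)$. Truncation cannot increase the error, so (b) follows.

For (c), condition on $Y$. By Proposition 1 the $\eta_i$ are independent, centered and sub-Gaussian, and different strips use different sites. Each coordinate of the vector in $H_\sigma$ is a weighted sum of the $\eta_i$. The squared weights add up to at most
$$\sum_b\frac1{\lambda_{\min}(G_b)}\le\frac{2t}{nh^3}.$$
A union bound gives $\mathbb P(H_\sigma>x\mid Y)\le C\sum_{t\ge1}t^2e^{-tx^2/(4L^2)}$. This proves the claim for $x\ge2L$. Enlarging $C$ covers smaller $x$. ∎

**Proof of Theorem 1.** Apply Lemma S1(c) with $x=C'\sqrt{\log(2/\gamma)}$ for a large $C'(\alpha,L)$, and then use part (b). ∎

**Proof of Corollary 1.** With probability at least $1-\gamma$, all $K+1$ intervals cover. Then (i) holds because $\hat\lambda_{\rm tr}$ lies in the target's interval, and (ii) is the triangle inequality. For (iii), every $k\in\mathcal A$ has $|\hat\lambda_k-\lambda_0(d)|\le\tau+w_k$. Projection onto an interval containing $\lambda_0(d)$ does not increase this distance. ∎

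### S2 Proof of Theorem 2

For each $i$ choose $j(i)\ne i$ with $|W_{i,j(i)}|\ge1/L$. By the column sum bound, each index equals $j(i)$ for at most $L^2$ sites $i$.

**Step 1: a diagonally dominant subsystem.** We claim that every $J\subset[n]$ contains a set $I$ with $|I|\ge|J|/(20L^4)$ such that the pairs $\{i,j(i)\}$, $i\in I$, are disjoint and
$$\sum_{l\in I\setminus\{i\}}|W_{i,j(l)}|\le\frac1{2L}\qquad(i\in I). \tag{4}$$

Mark each element of $J$ independently with probability $p=1/(10L^4)$, and condition on $i$ being marked. At most $2L^2+1$ other pairs meet $\{i,j(i)\}$, so one of them is marked with probability at most $3/10$. The sum of $|W_{i,j(l)}|$ over marked $l\ne i$ has mean at most $pL^3$. It therefore exceeds $1/(2L)$ with probability at most $1/5$. Let $I$ consist of the marked sites for which neither event occurs. Then $\mathbb E|I|\ge p|J|/2$, which proves the claim.

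**Step 2: a volume bound.** Fix a tuple $(E_i)$ and a set $J$ with $|J|>\varepsilon n$. Let
$$\mathcal Y_J=\{y\in\mathbb R^n:\|y\|_1\le Mn,\ (y_i,(Wy)_i)\in E_i\text{ for all }i\in J\}.$$
Take $I$ from Step 1. Change variables by replacing $y_{j(i)}$ with $(Wy)_i$ for each $i\in I$. Up to sign, this linear map has determinant $\det(W_{i,j(l)})_{i,l\in I}$. By (4) and Gershgorin's theorem, its modulus is at least $(2L)^{-|I|}$.

In the new variables, $|I|$ disjoint pairs of coordinates lie in sets of area at most $a$. The other $l=n-2|I|$ coordinates lie in an $\ell_1$ ball of volume $(2Mn)^l/l!\le e^{2Mn}$. So, if $2La\le1$,
$$\operatorname{vol}(\mathcal Y_J)\le e^{2Mn}(2La)^{\varepsilon n/(20L^4)}.$$

**Step 3: from volume to probability.** Put $F(y)=y-m(Wy)$. The set $\mathcal Y_J$ contains an equilibrium exactly when $U\in F(\mathcal Y_J)$. The area formula for Lipschitz maps (Evans and Gariepy, 1992, Section 3.3) gives
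$$\operatorname{vol}(F(\mathcal Y_J))\le\int_{\mathcal Y_J}|\det\nabla F|.$$
Each row of $\nabla F$ has Euclidean norm at most $1+L^2$. Hadamard's inequality gives $|\det\nabla F|\le(1+L^2)^n$.

A union bound over the tuples and the sets $J$ now bounds the failure probability by
$$\big\{16\,L(1+L^2)\,e^{2M}(2La)^{\varepsilon/(20L^4)}\big\}^n .$$
This is at most $e^{-n}$ when $a$ is small enough. ∎

### S3 Proof of Theorem 3

**Lemma S2.** *For every $a'>0$ there are $c_*>0$ and an integer $N$, depending only on $a'$ and $\nu$, with the following property. Suppose that $x_1,\dots,x_l\in[0,1)^2$ satisfy $\lambda_{\min}(\sum_j\psi(x_j)\psi(x_j)^\top)<c_*l$. Then at least half of these points lie in a union of cells of the $N\times N$ grid with area at most $a'$.*

**Proof.** The area of $\{x\in[0,1]^2:|v^\top\psi(x)|\le2s\}$ tends to zero as $s\downarrow0$, uniformly over unit vectors $v$. Otherwise compactness would give a nonzero polynomial that vanishes on a set of positive area. Choose $s$ so that this area is always at most $a'$. Choose $N$ so that $\psi$ varies by at most $s$ in Euclidean norm on each cell, and let $c_*=s^2/2$.

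Let $v$ be a unit eigenvector for the smallest eigenvalue. At least half of the points satisfy $|v^\top\psi(x_j)|\le s$. On the cells containing them, $|v^\top\psi|\le2s$. ∎

We call a collection of points satisfying the hypothesis of Lemma S2 *flat*.

Let $\mathbb Q$ be the law under which $(U,Y)$ keeps its distribution and $X$ is redrawn from its conditional law given $U$. Proposition 1 and Lemma S1(c) apply under $\mathbb Q$, and $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=I(X;Y\mid U)\le\kappa$. The variational inequality for relative entropy gives, for every nonnegative random variable $\Xi$,
$$\mathbb E_{\mathbb P}\,\Xi\le\kappa+\log\mathbb E_{\mathbb Q}\,e^\Xi. \tag{5}$$

**Proof of Theorem 3.** We have $h^{\alpha-1}\le r_n(\kappa)$, and the error never exceeds $2L$. So we may assume that $h$ is smaller than any given constant. Since $n\ge h^{-3}$, this also makes $n$ large. Put $\epsilon=\varepsilon/10$. We will discard at most $7\epsilon n$ sites.

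**Step 1: a window.** Let $M=L/\epsilon$. With probability at least $1-\epsilon$ we have $\|Y\|_1\le Mn$, and then $\|D\|_1\le LMn$. With $R=(1+L)M/\epsilon$, at most $\epsilon n$ points $(Y_i,D_i)$ lie outside $[-R,R]^2$. Discard these sites.

Let $\Omega$ be the union of the boxes meeting $[-R,R]^2$. It is a square of side at most $\Lambda=2R+2$. Take $a=a(L,M,\epsilon)$ from Theorem 2, and take $c_*,N$ from Lemma S2 with $a'=a/\Lambda^2$.

Cut each box of $\Omega$ into $N^2$ cells. For small $h$ there are at most $\Lambda^2N^2/h^2\le n$ cells, and hence at most $2^n$ unions of cells. By Theorem 2, outside a further event of probability $e^{-n}$,
$$\text{every union of cells of area at most }a\text{ contains at most }\epsilon n\text{ sites.} \tag{6}$$

**Step 2: regular boxes.** Let $c_1=\epsilon/\Lambda^2$. The boxes of $\Omega$ with $n_b\le c_1nh^2$ contain at most $\epsilon n$ sites. By Lemma S2 and (6), the flat boxes of $\Omega$ contain at most $2\epsilon n$ sites. Discard the sites in both kinds of boxes. Every other box of $\Omega$ is $t$-regular for $t\ge1/(c_*c_1)$.

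**Step 3: the signal.** Choose $c_2>0$ with $\mathbb P(|g'(U_1)|<2c_2)\le\epsilon^2$. With probability at least $1-\epsilon$, at most $\epsilon n$ sites have $|g'(U_i)|<2c_2$. Discard them.

Fix an integer $t\ge(R+2)\vee(c_*c_1)^{-1}$ so large that $g'$ varies by at most $c_2$ over distances up to $2/t$. We may assume that $h\le1/t$, so that $t\le n$.

Call a pair $(\sigma,J)$ with $J\in\mathcal J_t$ *thin* if $|\mathcal B(\sigma,t,J)|<c_3/h$, where $c_3=a/(2t^2\Lambda)$. The $t$-regular boxes of $\Omega$ that belong to thin pairs have total area at most
$$\frac\Lambda h\cdot2t^2\cdot\frac{c_3}h\cdot h^2=a.$$
By (6) they contain at most $\epsilon n$ sites, which we discard.

Let $i$ be a remaining site, and let $(\sigma,J)$ be the pair containing its box. Every $b\in\mathcal B(\sigma,t,J)$ satisfies
$$|y_b-m(D_i)-U_i|=|y_b-Y_i|\le2/t.$$
So the numbers $g'(y_b-m(D_i))$ all have the same sign and modulus at least $c_2$. Therefore
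$$|\Gamma_{t,J}(D_i)|\ge c_2c_3. \tag{7}$$

**Step 4: the noise.** Lemma S1(c) gives $\mathbb E_{\mathbb Q}[e^{H_\sigma^2/(8L^2)}\mid Y]\le C$. At most $\Lambda/h$ strips meet $\Omega$, and their variables $H_\sigma$ are conditionally independent under $\mathbb Q$. Summing over these strips and using (5),
$$\mathbb E_{\mathbb P}\sum_\sigma H_\sigma^2\le C(\kappa+\Lambda/h).$$
Hence, with probability at least $1-\epsilon$, we have $\sum_\sigma H_\sigma^2\le C_1(1+\kappa h)/h$ for a constant $C_1$.

Let $C_2=\Lambda C_1/a$. The strips with $H_\sigma^2>C_2(1+\kappa h)$ then occupy area at most $a$ in $\Omega$. By (6) they contain at most $\epsilon n$ sites of $\Omega$, which we discard. On the other strips, the choice of $h$ gives
$$\rho_\sigma\le h^{\alpha-1}+\Big\{\frac{C_2}{nh^3}+\frac{C_2\kappa}{nh^2}\Big\}^{1/2}\le Ch^{\alpha-1}.$$

**Step 5: conclusion.** At every remaining site, (7) and Lemma S1(a) give
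$$S(D_i)\ge\frac{c_2c_3}t-Ch^{\alpha-1}\ge\frac{c_2c_3}{2t}$$
for small $h$. Lemma S1(b) bounds the error by $Ch^{\alpha-1}$. The total failure probability is at most $3\epsilon+e^{-n}\le\varepsilon$.

When $\kappa=0$ and $n$ is large, $h$ is small. The same lower bound on $S(D_i)$ then proves the claim about $w(D_i)$. ∎

### S4 Proof of Theorem 4

All constants in this section depend only on $\alpha$ and $\Delta$. By symmetry $g(u)=u/2$. Also $|\eta_i|\le\frac12$ and $|U_i|\le1$, and $U_i$ has a density bounded by $2$. So the conditions on $(Z_1,U_1)$ and $W$ hold for large $L$.

Let $p_0$ be the density of $V_i$. The function $\sqrt{p_0}$ is absolutely continuous, and its squared derivative has integral $\pi^2$. Hence
$$\int\big(\sqrt{p_0(v+x)}-\sqrt{p_0(v)}\big)^2dv\le\pi^2x^2. \tag{8}$$
We use two standard facts about the squared Hellinger distance on the left. It is subadditive over products, and its square root bounds the total variation distance.

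**Step 1: a response function with freely selectable equilibria.** Call two sites *twins* if they have the same neighbors. A twin class has at most $\Delta$ members, and twins are not adjacent. Color the twin classes greedily, with a bounded number of colors, so that different classes within graph distance four get different colors. Let $I$ be the set of sites of the most frequent color. Then $|I|\ge cn$, and no two sites of $I$ are adjacent.

A *regime* is a vector $e\in\{-1,0,1\}^n$ that is constant on twin classes. Give site $i$ the label and the state
$$\ell_i=(\text{color of }i,\ \deg i,\ e_i),\qquad s_i=(\ell_i,\{\ell_j:j\sim i\}).$$

We claim that the set $\{s_j:j\sim i\}$ determines $s_i$, by a rule that depends on neither $i$ nor $e$. The first components of the $s_j$ give the second component of $s_i$. To recover $\ell_i$, intersect the second components of the $s_j$. This intersection contains $\ell_i$.

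Suppose that it contains a label $\ell$. Then each neighbor of $i$ has a neighbor labeled $\ell$. These sites have the same color and are within distance four of each other, so they are twins. Their common neighborhood therefore contains that of $i$. Their degree is at least $\deg i$, and equality makes them twins of $i$, so that $\ell=\ell_i$. Thus $\ell_i$ is the unique label of smallest degree in the intersection. This proves the claim.

Number the boundedly many possible states by $1,2,\dots$, and set
$$a_i(e)=4\,\Delta!\,(\Delta!+1)^{s_i},\qquad z_i(e)=(Wa(e))_i .$$
Then $z_i(e)/4$ is an integer. Its digits in base $\Delta!+1$ are $\Delta!$ times the relative frequencies of the states among the neighbors of $i$. By the claim, the value $z_i(e)$ determines $s_i$.

Let $\mathcal Z$ be the set of all values $z_i(e)$. Each $z\in\mathcal Z$ thus has a well-defined level $a[z]$, regime value $e[z]$ and color. Let $\mathcal Z_I$ contain the values with the color of $I$. Take a smooth function $\chi$ supported in $(-2,2)$ and equal to one on $[-\frac32,\frac32]$, and put
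$$m_*(d)=\sum_{z\in\mathcal Z}a[z]\,\chi(d-z).$$
The derivatives of $m_*$ are bounded by constants. For every regime $e$, the vector $a(e)+U$ is an equilibrium for $m_*$.

**Step 2: perturbations.** Let $\zeta(x)=e^{-1/(x(1-x))}$ on $(0,1)$, and let $\zeta=0$ elsewhere. For an integer $1/h$ and signs $\theta_l$, put
$$\zeta_\theta(x)=c_0h^\alpha\sum_{l=-1/h}^{1/h-1}\theta_l\,\zeta(x/h-l),$$
where $c_0\le\frac12$ is a small constant. These functions vanish outside $[-1,1]$, are bounded by $c_0h^\alpha$, and belong to $\mathcal H(\alpha,C)$. So all response functions below lie in $\mathcal H(\alpha,L_0)$, and all outcomes are bounded by $L_0$, for a suitable $L_0$.

For $i\in I$ let $x_i=(WU)_i$. It depends only on the shocks outside $I$, and it has a density bounded by $2\Delta$ on $[-1,1]$. Since $\zeta'\ne0$ almost everywhere on $(0,1)$, there is $c_1>0$ with
$$\mathbb P\big(|\zeta_\theta'(x_i)|\ge c_0c_1h^{\alpha-1}\big)\ge\tfrac34. \tag{9}$$
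The event in (9) does not depend on $\theta$.

In each case below it suffices to find a model under which the expected number of badly estimated sites is at least $cn$. Since this number is at most $n$, it is then at least $cn/2$ with probability at least $c/2$.

**Step 3: the sampling term.** This is Assouad's argument (see Tsybakov, 2009). Take $1/h=\lceil n^{1/(2\alpha+1)}\rceil$ and
$$m_\theta=m_*+\sum_{z\in\mathcal Z_I}\zeta_\theta(\cdot-z),\qquad Y_i=a_i(0)+U_i+\mathbf 1\{i\in I\}\,\zeta_\theta(x_i).$$
For $i\in I$ the exposure is $z_i(0)+x_i$. For $i\notin I$ it lies within $\frac32$ of $z_i(0)$, where $m_\theta=a_i(0)$. So $Y$ is an equilibrium for $m_\theta$. It is a function of $U$, so $I(X;Y\mid U)=0$. For $i\in I$ we have $\lambda(D_i)=\zeta_\theta'(x_i)$.

Let the signs be independent and uniform, and fix $i\in I$. Let $[lh,(l+1)h)$ be the bin containing $x_i$, and let $N_i$ count the $j\in I$ with $x_j$ in this bin. The variable $x_j$ is independent of $x_i$ unless the two sites share a neighbor. Hence
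$$\mathbb EN_i\le\Delta^2+2\Delta nh\le Cnh.$$
With probability at least $\frac12$, both $N_i\le4Cnh$ and the event in (9) hold.

On this event, condition on $X$, on the shocks outside $I$, and on all signs except $\theta_l$. By (8), the two laws of the data for $\theta_l=\pm1$ have squared Hellinger distance at most
$$4\pi^2c_0^2h^{2\alpha}N_i\le\tfrac14,$$
provided $c_0$ is small. Their total variation distance is at most $\frac12$. Any estimator of $\lambda(D_i)$ therefore errs by at least $c_0c_1h^{\alpha-1}$ with conditional probability at least $\frac14$.

Averaged over $\theta$, the expected number of such sites is at least $|I|/8$. This gives the first term of $r_n(\kappa)$.

**Step 4: the selection term.** Let $\kappa>0$ and $1/h=\lceil(n/\kappa)^{1/(2\alpha)}\rceil$. Write $\zeta_+$ for $\zeta_\theta$ with all signs positive.

Set $e_i=0$ outside $I$. For a twin class $\mathcal C\subset I$, let $\delta_{\mathcal C}=\zeta_+(x_i)$, which is the same for all $i\in\mathcal C$. For $v\in\mathbb R^{\mathcal C}$ put
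$$p(v)=\prod_{i\in\mathcal C}p_0(v_i),\qquad p_\pm(v)=p(v\pm\delta_{\mathcal C}\mathbf 1).$$
Given $(X,V)$, draw the regime values $e_{\mathcal C}$ independently, with Barker's probabilities
$$\omega_{\pm1}(v)=\frac{p_\pm(v)}{2\{p(v)+p_\pm(v)\}},\qquad\omega_0=1-\omega_1-\omega_{-1},$$
evaluated at $v=V_{\mathcal C}$. Let $Y=a(e)+U$. This defines the first model, with response function $m_*$.

For the second model put
$$\tilde m=m_*-\sum_{z\in\mathcal Z_I}e[z]\,\zeta_+(\cdot-z),\qquad \tilde V_{\mathcal C}=V_{\mathcal C}+e_{\mathcal C}\delta_{\mathcal C}\mathbf 1 .$$
Let $\tilde V_i=V_i$ outside $I$, and let $\tilde U=X+\tilde V$. The same outcome vector satisfies $Y=\tilde m(WY)+\tilde U$.

We check that the second model has the required law. Condition on $X$ and on the errors outside $I$, which fixes every $\delta_{\mathcal C}$. The pairs $(\tilde V_{\mathcal C},e_{\mathcal C})$ are then independent. For $j\in\{-1,0,1\}$, the density of such a pair at $(v,j)$ is
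$$p(v-j\delta_{\mathcal C}\mathbf 1)\,\omega_j(v-j\delta_{\mathcal C}\mathbf 1)=p(v)\,\omega_{-j}(v).$$
Summing over $j$ shows that $(X,\tilde V)$ has exactly the law of $(X,V)$. Given $(X,\tilde V)$, the regime values are independent, and $e_{\mathcal C}=j$ with probability $\omega_{-j}(\tilde V_{\mathcal C})$.

Next we bound the selection information. Let $\omega^*$ give probabilities $\frac14,\frac12,\frac14$ to $-1,0,1$. Put
$$u_\pm=\omega_{\pm1}-\frac14=\frac{p_\pm-p}{4(p+p_\pm)}.$$
By (8),
$$\int p\,u_\pm^2\le\frac1{16}\int\frac{(p_\pm-p)^2}{p+p_\pm}\le\frac18\int(\sqrt{p_\pm}-\sqrt p)^2\le\frac{\pi^2}8|\mathcal C|\,\delta_{\mathcal C}^2. \tag{10}$$
Also $\mathrm{KL}(\omega\|\omega^*)\le\chi^2(\omega\|\omega^*)\le8(u_+^2+u_-^2)$. Given $U$, the vector $Y$ is a function of $e$. Hence
$$I(X;Y\mid U)\le I(X;e\mid U)\le\sum_{\mathcal C}\mathbb E\,\mathrm{KL}(\omega(V_{\mathcal C})\|\omega^*)\le2\pi^2c_0^2\,nh^{2\alpha}\le\kappa$$
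for small $c_0$. Since $\omega^*$ is symmetric, the same calculation gives $I(X;Y\mid\tilde U)\le\kappa$.

Both models thus satisfy Assumptions 1–4, and they produce identical data. For $i\in I$,
$$|\tilde m'(D_i)-m_*'(D_i)|=|e_i|\,|\zeta_+'(x_i)|.$$
By (10), for small $c_0$, the probability of $e_i\ne0$ given the shocks outside $I$ is at least $\frac14$. With (9), the two derivatives differ by at least $c_0c_1h^{\alpha-1}$ at an expected number of at least $3|I|/16$ sites.

At each such site, any estimate misses one of the two values by at least half of this amount. So one of the two models has an expected number of at least $3|I|/32$ badly estimated sites. This gives the second term of $r_n(\kappa)$ and proves (i).

**Step 5: proof of (ii).** Repeat Step 4 with $h=1$, using $U_{\mathcal C}$ and its density in place of $V_{\mathcal C}$ and its density. Inequality (8) still holds, because convolution does not increase Hellinger distance. The vector $\tilde U$ has the law of $U$. In each of the two models, draw the covariates from their conditional law given that model's shocks, independently of $Y$. Both models then have $\kappa=0$ and the same law of $Y$. Their derivatives differ by a constant at an expected number of at least $3|I|/16$ sites. ∎

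**Remark S1.** The construction also shows why we estimate $m'$ and not $m$. Take a graph in which no two distinct sites are twins, and let $Z_i=X_i=U_i$ be uniform on $\{\frac12\le|u|\le1\}$. Select $e_i=\operatorname{sign}(U_i)$ and $Y=a(e)+U$. The same data arise from the response function $m_*-\sum_ze[z]\chi(\cdot-z)$ with the shocks $U_i+\operatorname{sign}(U_i)$. Both models satisfy Assumptions 1–4 with $\kappa=0$ and a suitable $L$. Their response functions differ by $+1$ at some exposure levels and by $-1$ at others.

### S5 Proof of Theorem 5

As before, we may assume that $\delta$ is small. Put $h=\delta^{1/\alpha}$ and $\epsilon=\varepsilon/10$.

**Step 1: the fitted values.** A bounded Hölder ball of order $\alpha$ on a bounded interval has supremum-norm entropy at most $C\delta^{-1/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $\delta^{-1/\alpha}\le n\delta^2$, there are at most $e^{Cn\delta^2}$ candidates.

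For each candidate, let $v\in\mathbb R^T$ be its vector of fitted values minus $(g(U_i))_{i\in T}$. This vector is a function of $Y$. Let $\hat v$ correspond to the estimator. By the net property, some candidate has $\|v^*\|_2^2\le Cn\delta^2$. Put
$$\Xi=0\vee\max_v\big\{2|\langle\eta,v\rangle|-\tfrac12\|v\|_2^2\big\}.$$

In model (3), $U$ is still a function of $Y$. So under the law $\mathbb Q$ of Section S3, the $\eta_i$ are independent and sub-Gaussian given $Y$. Consequently
$$\mathbb E_{\mathbb Q}\exp\Big\{\frac{\pm2\langle\eta,v\rangle-\frac12\|v\|_2^2}{4L^2}\Big\}\le1 .$$
Summing over the candidates and applying (5) gives $\mathbb E_{\mathbb P}\Xi\le Cn\delta^2$. The least squares property gives $\frac12\|\hat v\|_2^2\le\frac32\|v^*\|_2^2+2\Xi$. Hence $\|\hat v\|_2^2\le Cn\delta^2$ with probability at least $1-\epsilon$.

**Step 2: grouping.** Put $z_i=(Y_i-f_i,D_i)$, and give site $i$ the label $\ell_i=\delta\lfloor(f_i-\hat f_i)/\delta\rfloor$. There are at most $C/\delta$ possible labels. Define
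$$\Phi_\ell(y,d)=\hat g(y+\ell-\hat m(d))-g(y-m(d)).$$
Then $|\Phi_{\ell_i}(z_i)-\hat v_i|\le L\delta$, so $\sum_{i\in T}\Phi_{\ell_i}(z_i)^2\le Cn\delta^2$.

Group the sites of $T$ by their label and by the box of side $h$ containing $z_i$. These boxes lie in a square of side $\Lambda=2(R+L)+2$. For a large constant $C'$, the groups on which the mean of $\Phi_{\ell_i}(z_i)^2$ exceeds $C'\delta^2$ contain at most $\epsilon n$ sites. Discard them.

**Step 3: flat groups.** With probability at least $1-\epsilon$ we have $\|Y\|_1\le Ln/\epsilon$. Take $a=a(L,L/\epsilon,\epsilon)$ from Theorem 2, and apply Lemma S2 with $a'=a/\Lambda^2$. For each label $\ell$, at least half of the sites in its flat groups have $z_i$ in a union $E^{(\ell)}$ of cells of total area at most $a$. These sites satisfy
$$(Y_i,D_i)\in E_i:=E^{(\ell_i)}+(f_i,0).$$

The tuple $(E_i)$ is determined by $\hat f$ and the sets $E^{(\ell)}$. It therefore belongs to a non-random family of size at most $|\mathcal F_\delta|\,2^{C/(\delta h^2)}$. Since $n\delta h^2\ge\delta^{-(1-1/\alpha)}$, this size is at most $e^n2^n\le8^n$ for small $\delta$.

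Apply Theorem 2 with the shock vector $U+f$. Outside an event of probability $e^{-n}$, the flat groups contain at most $2\epsilon n$ sites. Discard them.

**Step 4: derivatives.** Let $i$ be a remaining site. The degree-$\nu$ Taylor polynomial of $\Phi_{\ell_i}$ at $z_i$ has remainder at most $Ch^\alpha=C\delta$ on the box of $i$. So its mean square over the group of $i$ is at most $C\delta^2$. The group is not flat, so the coefficients of this polynomial in the rescaled basis have norm at most $C\delta$. It follows that $\|\nabla\Phi_{\ell_i}(z_i)\|_2\le C\delta/h$.

Direct differentiation gives
$$\partial_d\Phi_{\ell_i}(z_i)+\hat m'(D_i)\,\partial_y\Phi_{\ell_i}(z_i)=\{m'(D_i)-\hat m'(D_i)\}\,g'(U_i).$$
As in Section S3, with probability at least $1-\epsilon$, we have $|g'(U_i)|\ge2c_2$ at all but $\epsilon n$ sites. Hence $|\hat m'(D_i)-m'(D_i)|\le C\delta^{1-1/\alpha}$ at all but $4\epsilon n$ sites of $T$. The failure probability is at most $3\epsilon+e^{-n}\le\varepsilon$. ∎
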